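\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eqdef}{\coloneqq}
\newcommand{\R}{\mathbb R}
\newcommand{\Exp}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Expt}[1]{\mathbb{E}_t\left[#1\right]}
\newcommand{\algname}[1]{\textsf{#1}}
\DeclareMathOperator{\prox}{prox}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{\bf The Coin as Zero-Mean Noise:\\ A Short Proof for Variance Reduced ProxSkip}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem for \algname{ProxSkip-VR} due to \citet{MYR}, with the same assumptions, stepsizes and constants. The original proof averages over the coin that decides whether to apply the prox, and then needs two expansions to remove a cross term between the iterate and the gradient shift. We first write both outcomes of the coin as one identity, whose right-hand side is a {\em plain stochastic gradient step plus zero-mean noise}. No cross term is then left to cancel, and the factor $1-p^2$ behind communication acceleration can be read off: it is the variance $p(1-p)$ of the coin plus the probability $1-p$ of skipping. The argument adapts a device from the analysis of \algname{Point-SAGA}.
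\end{abstract}

\section{Introduction}

In federated learning, many clients train one model without pooling their data, and a round of communication typically costs far more than a local gradient step \citep{FedAvg}. The \algname{ProxSkip} method of \citet{ProxSkip} communicates with a small probability $p$ per iteration, and still matches the iteration complexity of gradient descent. \citet{MYR} extended this guarantee to a large class of stochastic gradient estimators, variance reduced ones among them. Their main theorem is the subject of this note.

\subsection{Formalism}

The problem is
\begin{equation}\label{eq:P}
\min_{x\in\R^d}\; f(x)+r(x),
\end{equation}
where $f:\R^d\to\R$ is differentiable and $r$ is accessed through the operator
\[
\prox_{\lambda r}(z)\eqdef \arg\min_{x}\Big\{r(x)+\tfrac{1}{2\lambda}\|x-z\|^2\Big\},\qquad \lambda>0.
\]
In the federated application, $x$ stacks the models of the clients, $f$ is a weighted sum of their losses, and $r$ is the indicator function of the subspace on which all models agree. A gradient step is then local, while a prox step averages the models and so costs one communication.

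\subsection{Contribution}

Our contribution is a proof; the method, the theorem and the Lyapunov function are those of \citet{MYR}. Section~\ref{sec:theorem} states the theorem, and Section~\ref{sec:idea} explains what makes the new proof simpler. The complete proof is in Appendix~\ref{app:proof}. It uses two textbook facts, both derived in Appendix~\ref{app:facts}, and no other result.

\section{Three Routes to the Analysis of Prox Skipping}

We group the earlier work by the way it handles the random prox step.

\subsection{Route 1: Averaging the two branches}

\citet{ProxSkip} write the expected Lyapunov function as a weighted sum of a prox branch and a skip branch. They bound the first branch by firm nonexpansiveness, and recombine the two by expanding squares. \citet{MYR} reproduce this lemma and join it to the estimator analysis of \citet{GHR}. \citet{VIP} carry the argument over to variational inequalities; see also \citet[Appendix D.5]{Choudhury}. The proof of \citet{MYR} is the most direct earlier proof of Theorem~\ref{thm:main} known to us, and it is our benchmark.

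\subsection{Route 2: Randomizing the proximal residual}

In \algname{RandProx}, \citet{RandProx} view the coin as an unbiased random operator acting on the proximal residual of a primal--dual method. The idea of treating the coin as noise is therefore already present in their work. There, both the mean of the update and the noise involve the output of the prox, and the theorems concern exact gradients of a smooth function. \citet[Theorem B.2]{GradSkip} combine this kind of randomization with variance reduced estimators, in a more general setting with two compressors and matrix smoothness. We compare with these frameworks at the level of their algorithms and statements only.

\subsection{Route 3: Centering the input of the prox}

\algname{Point-SAGA} \citep{Defazio} minimizes a finite sum by applying the prox of a random summand to the current point plus a zero-mean correction. In the short analysis of \citet{PointSAGA}, one squares the optimality relation of the prox, bounds the resulting inner product, and uses the zero mean of the correction. This is the closest argument to ours, and we borrow its pattern. It was given for smooth, strongly convex summands, with neither gradient steps nor skipping. A kinship between the two algorithms is also known: both are special cases of the methods of \citet{RandProx} and \citet{SMPM}. What we add is the observation that, in the form \eqref{eq:idea} below, this pattern proves Theorem~\ref{thm:main} directly.

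\section{ProxSkip-VR: The Method and Its Convergence Theorem}\label{sec:theorem}

Algorithm~\ref{alg} recalls the method. The initial vectors are deterministic. Each coin is tossed afresh; all we use is that $\theta_t$ is independent of $(x_t,h_t,g_t)$.

\begin{algorithm}[ht]
\caption{\algname{ProxSkip-VR} \citep{MYR}}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\gamma>0$, $p\in(0,1]$, iterate $x_0$, shift $h_0$, control vector $y_0$
\FOR{$t=0,1,\dots,T-1$}
\STATE draw $\xi_t$, set $g_t=g(x_t,y_t,\xi_t)$, and form $y_{t+1}$
\STATE $\hat x_{t+1}=x_t-\gamma(g_t-h_t)$
\STATE draw $\theta_t\sim\mathrm{Bernoulli}(p)$
\STATE $x_{t+1}=\prox_{\frac{\gamma}{p}r}\big(\hat x_{t+1}-\frac{\gamma}{p}h_t\big)$ if $\theta_t=1$, and $x_{t+1}=\hat x_{t+1}$ if $\theta_t=0$
\STATE $h_{t+1}=h_t+\frac{p}{\gamma}(x_{t+1}-\hat x_{t+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Standard assumptions}

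Write $D_f(x,y)\eqdef f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

\begin{assumption}\label{ass:f}
For some $\mu>0$ and all $x,y\in\R^d$, we have $D_f(x,y)\ge\frac{\mu}{2}\|x-y\|^2$.
\end{assumption}

\begin{assumption}\label{ass:r}
$r$ is a proper closed convex function from $\R^d$ to $\R\cup\{+\infty\}$.
\end{assumption}

The objective in \eqref{eq:P} is then proper, closed and strongly convex. We denote its unique minimizer by $x_\star$, and put $h_\star\eqdef\nabla f(x_\star)$.

\subsection{The gradient estimator}

The estimator follows the model of \citet{GHR}, in the form used by \citet{MYR}. We abbreviate $\Expt{\,\cdot\,}\eqdef\Exp{\,\cdot\mid x_t,y_t}$.

\begin{assumption}\label{ass:g}
There are constants $A,B,C,\tilde A,\tilde B,\tilde C\ge0$ with $\tilde B<1$, and a function $\sigma\ge0$, such that with $\sigma_t\eqdef\sigma(y_t)$ we have, for every $t\ge0$,
\begin{align*}
\Expt{g_t}&=\nabla f(x_t),\\
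\Expt{\|g_t-h_\star\|^2}&\le 2AD_f(x_t,x_\star)+B\sigma_t+C,\\
\Expt{\sigma_{t+1}}&\le 2\tilde AD_f(x_t,x_\star)+\tilde B\sigma_t+\tilde C.
\end{align*}
\end{assumption}

\subsection{Main result}

\begin{theorem}[\citealp{MYR}]\label{thm:main}
Suppose that Assumptions~\ref{ass:f}--\ref{ass:g} hold. When $B>0$, fix $W>B/(1-\tilde B)$ and put $\beta=(B+W\tilde B)/W$. When $B=0$, put $W=0$ and $\beta=\tilde B$. Define
\[
\Psi_t\eqdef\|x_t-x_\star\|^2+\frac{\gamma^2}{p^2}\|h_t-h_\star\|^2+\gamma^2W\sigma_t .
\]
If $p\in(0,1]$ and $0<\gamma\le\min\{1/\mu,\,1/(A+W\tilde A)\}$, with $1/0=+\infty$, then for every $T\ge1$,
\begin{equation}\label{eq:main}
\Exp{\Psi_T}\le\max\big\{(1-\gamma\mu)^T,\ \beta^T,\ (1-p^2)^T\big\}\,\Psi_0+\frac{\gamma^2(C+W\tilde C)}{\min\{\gamma\mu,\ p^2,\ 1-\beta\}} .
\end{equation}
\end{theorem}

The dependence on $p$ is the point of the theorem. Lowering $p$ from $1$ to $\sqrt{\gamma\mu}$ leaves the contraction factor unchanged, and multiplies the expected number of prox calls per iteration by $\sqrt{\gamma\mu}$.

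\section{New Proof: The Coin as Zero-Mean Noise}\label{sec:idea}

\subsection{One identity for both outcomes}

Consider the error of the iterate, the scaled error of the shift, and the error after a stochastic gradient step taken with the ideal shift $h_\star$:
\begin{equation}\label{eq:uvw}
u_t\eqdef x_t-x_\star,\qquad v_t\eqdef\frac{\gamma}{p}(h_t-h_\star),\qquad w_t\eqdef u_t-\gamma(g_t-h_\star).
\end{equation}
Whichever way the coin falls,
\begin{equation}\label{eq:idea}
\boxed{\;u_{t+1}-\theta_tv_{t+1}=w_t+(p-\theta_t)\,v_t.\;}
\end{equation}
The proof consists of taking squared norms. On the left, the cross term is nonnegative because $r$ is convex. On the right, it has mean zero because $\Exp{\theta_t}=p$. The old shift error $\|v_t\|^2$ is thus carried forward in two ways, through the noise and through a skipped update, with total weight
\[
\underbrace{p(1-p)}_{\text{variance of the coin}}\;+\;\underbrace{1-p}_{\text{probability of a skip}}\;=\;1-p^2 .
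\]

\subsection{Comparison with the original proof}

The longest part of the proof of \citet[Appendix B]{MYR} is its first lemma, which proceeds in four stages.
\begin{itemize}
\item[(a)] It expresses $x_\star$ through a fixed-point equation for the prox.
\item[(b)] It averages the two branches, and rewrites the prox branch to fit firm nonexpansiveness.
\item[(c)] It applies that inequality, expands, and collects terms. This leaves $-2\gamma\langle\hat x_{t+1}-x_\star,h_t-h_\star\rangle$, which in general has neither a sign nor mean zero.
\item[(d)] It substitutes the definition of $\hat x_{t+1}$ and expands again, until the inner products cancel.
\end{itemize}
Stages (c) and (d) are needed because the computation is centered at $\hat x_{t+1}$, which is correlated with the shift. Identity \eqref{eq:idea} is centered at the mean of its right-hand side over the coin, namely $w_t$, whose formula contains neither the shift $h_t$ nor the prox. These two stages therefore reduce to the variance of a Bernoulli variable. Stages (a) and (b) reduce to the sign of one inner product.

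That sign carries the same information as firm nonexpansiveness, and after averaging we reach the same one-step bound as the original lemma. The saving is that the computation leading to it is gone. The remaining estimate, for $w_t$, is the standard one of \citet{GHR}. The original proof uses it too, and we give it in full.

\appendix
\part*{Appendix}

\section{Basic Facts}\label{app:facts}

\subsection{Strong convexity}

The definition of $D_f$ and Assumption~\ref{ass:f} give, for every $x\in\R^d$,
\begin{equation}\label{eq:sc}
\langle\nabla f(x)-h_\star,x-x_\star\rangle=D_f(x,x_\star)+D_f(x_\star,x)\ge D_f(x,x_\star)+\tfrac{\mu}{2}\|x-x_\star\|^2 .
\end{equation}

\subsection{Monotonicity}

If $\varphi$ is differentiable and $z$ minimizes $\varphi+r$, then
\begin{equation}\label{eq:mono}
\langle\nabla\varphi(z)-h_\star,\,z-x_\star\rangle\le0 .
\end{equation}
Indeed, $r(z)$ and $r(x_\star)$ are finite. Compare the values of $\varphi+r$ at $z$ and at $z+s(x_\star-z)$, use convexity of $r$, divide by $s$, and let $s\downarrow0$. This gives $\langle\nabla\varphi(z),z-x_\star\rangle\le r(x_\star)-r(z)$. The same argument for $f+r$ at $x_\star$ gives $\langle h_\star,x_\star-z\rangle\le r(z)-r(x_\star)$. Their sum is \eqref{eq:mono}.

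\section{Analysis of ProxSkip-VR}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the notation \eqref{eq:uvw}, $\Psi_t=\|u_t\|^2+\|v_t\|^2+\gamma^2W\sigma_t$.

\medskip\noindent{\bf STEP 1 (The coin).}
The algorithm gives $\hat x_{t+1}-x_\star=w_t+pv_t$ and $x_{t+1}-\hat x_{t+1}=\theta_t(v_{t+1}-v_t)$. Adding the two yields \eqref{eq:idea}.

If $\theta_t=0$, then $v_{t+1}=v_t$. If $\theta_t=1$, then $x_{t+1}$ minimizes $\varphi+r$ for $\varphi(x)=\frac{p}{2\gamma}\|x-\hat x_{t+1}+\frac{\gamma}{p}h_t\|^2$, and $\nabla\varphi(x_{t+1})=h_{t+1}$, so $\langle u_{t+1},v_{t+1}\rangle\le0$ by \eqref{eq:mono}. In both cases, taking squared norms in \eqref{eq:idea} gives
\begin{equation}\label{eq:path}
\|u_{t+1}\|^2+\|v_{t+1}\|^2\le\|w_t+(p-\theta_t)v_t\|^2+(1-\theta_t)\|v_t\|^2 .
\end{equation}
The variable $p-\theta_t$ is independent of $(w_t,v_t)$, with mean $0$ and variance $p(1-p)$. Hence the average of the right-hand side over the coin is $\|w_t\|^2+(1-p^2)\|v_t\|^2$.

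\medskip\noindent{\bf STEP 2 (The gradient step).}
By Assumption~\ref{ass:g} and \eqref{eq:sc},
\begin{align*}
\Expt{\|w_t\|^2+\gamma^2W\sigma_{t+1}}
&=\|u_t\|^2-2\gamma\langle\nabla f(x_t)-h_\star,u_t\rangle+\gamma^2\,\Expt{\|g_t-h_\star\|^2+W\sigma_{t+1}}\\
&\le(1-\gamma\mu)\|u_t\|^2+\gamma^2(B+W\tilde B)\sigma_t+\gamma^2(C+W\tilde C)\\
&\qquad-2\gamma\big(1-\gamma(A+W\tilde A)\big)D_f(x_t,x_\star).
\end{align*}
The last term is nonpositive by the stepsize bound, and we drop it. Also, whether $B>0$ or $B=0$, we have $B+W\tilde B=\beta W$ and $0\le\beta<1$.

\medskip\noindent{\bf STEP 3 (The recursion).}
Let $\rho\eqdef\max\{1-\gamma\mu,\ \beta,\ 1-p^2\}$, a maximum of three numbers in $[0,1)$. Taking total expectations in Steps 1 and 2, we obtain
\[
\Exp{\Psi_{t+1}}\le\Exp{\|w_t\|^2+\gamma^2W\sigma_{t+1}}+(1-p^2)\,\Exp{\|v_t\|^2}\le\rho\,\Exp{\Psi_t}+\gamma^2(C+W\tilde C).
\]
By induction, $\Exp{\Psi_T}\le\rho^T\Psi_0+\gamma^2(C+W\tilde C)/(1-\rho)$, which is \eqref{eq:main}.
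\end{proof}

\end{document}
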